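# A SHORT PROOF OF A CORRECTED APPROXIMATION THEOREM FOR TWO-SAMPLE TESTS BASED ON SMOOTHED FUNCTIONAL DATA

Claude

*Autonomous unpublished manuscript*

**Abstract:** The main approximation theorem of Hall and Van Keilegom (2007) asserts that, to first order, pre-smoothing affects a functional Cramér-von Mises statistic only through a nonrandom centring term. We show that the theorem is false as printed, and give a short proof of a corrected version with the same conclusion. For continuous curves, their requirement that the integrating measure have no atoms is replaced by a condition excluding ties between the curves and draws from that measure. We also ask for an error moment matched to the bandwidth, bounded design densities and a Riemann-integrable kernel. Counterexamples show that none of these four conditions can be deleted. The proof rests on a variance bound and one law of large numbers. We also show that the assumptions of their second theorem, on bias, are contradictory.

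**Key words and phrases:** Bandwidth, counterexample, Cramér-von Mises test, functional data, local-polynomial methods, uniform consistency.

## 1. Introduction

A two-sample test for curves is usually applied to reconstructions, obtained by smoothing finitely many noisy measurements of each curve. This can disturb the test in two ways. It shifts the expected values of the empirical distribution functionals, and it adds to their random variation. Theorem 1 of Hall and Van Keilegom (2007), hereafter HVK, states that for a Cramér-von Mises statistic only the shift matters to first order. Our aim is to give a simple proof of this property.

The statement as printed cannot be proved, because it is false. It can fail even for polynomial curves observed without error. What we prove is its full conclusion, in the stronger sense of mean-square convergence, for continuous curves and under four amendments. In place of the absence of atoms, the maximum of the difference between a curve and a draw from the integrating measure must be nonzero with probability one. In addition, the design densities must be bounded, the kernel must be Riemann integrable, and very small bandwidths must be compensated by higher error moments. Deleting any one amendment makes the statement false again.

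The argument is short because it never evaluates the effect of smoothing on a probability. Once the shift has been removed, it is enough to know that smoothing rarely changes whether a curve lies below a given function. No derivatives, bias expansions, convergence rates or entropy bounds are needed.

HVK's second theorem does evaluate that effect, assuming an expansion of the distribution functional. We show that no process with the smoothness they require admits such an expansion. That theorem therefore holds only vacuously.

HVK's proofs are in a separate document (Hall and Van Keilegom (2006)) which we have not been able to consult, so we make no line-by-line comparison. Our first step, a triangle inequality followed by a variance bound, is the natural one and may well appear there. The principle that consistent estimation perturbs an empirical process only through its mean is familiar; see, for example, van der Vaart and Wellner (2007). Uniform consistency of kernel regression has been treated by Mack and Silverman (1982). The result closest to our Lemma 2 is that of Dony, Einmahl and Mason (2006), who use empirical-process methods to obtain almost sure convergence, uniformly in bandwidth, away from the boundary of the design. We need only convergence in probability, but must include the boundary, and we use the bracketing device of Blum (1955) and DeHardt (1971). Other work on two-sample tests for discretely observed curves includes that of Bugni and Horowitz (2021), Wynne and Duncan (2022) and Zhu and Wang (2022).

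## 2. Statement of Problem and Methodology

### 2.1. The data

The observations are

$$U_{ij}=X_i(S_{ij})+\delta_{ij}\quad(i\le m,\ j\le m_i),\qquad V_{ij}=Y_i(T_{ij})+\epsilon_{ij}\quad(i\le n,\ j\le n_i).$$

The $X_i$ and $Y_i$ are copies of random continuous functions $X$ and $Y$ on $\mathcal I=[0,1]$. The errors are copies of variables $\delta$ and $\epsilon$ with zero means and finite variances. All curves, times and errors are mutually independent. Limits are taken as $m,n\to\infty$. Subsample sizes, bandwidths and design densities are nonrandom and may depend on $(m,n)$, while the laws of $X,Y,\delta,\epsilon$ are fixed.

### 2.2. The estimators and the statistic

Fix $r\ge1$. The estimator $\widehat X_i(t)$ is the value at $t$ of the polynomial of degree at most $2r-1$ fitted to the pairs $(S_{ij},U_{ij})$ by least squares, with weights $K\{(S_{ij}-t)/h_{Xi}\}$. If the fit is not unique we put $\widehat X_i(t)=0$. Define $\widehat Y_i$ in the same way, using bandwidth $h_{Yi}$.

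Write $x\le z$ when $x(t)\le z(t)$ for all $t\in\mathcal I$, and let $\|\cdot\|$ be the supremum norm. Put

$$\widehat F_X(z)=\frac1m\sum_{i=1}^m I(\widehat X_i\le z),\qquad \bar F_X(z)=\frac1m\sum_{i=1}^m I(X_i\le z),\qquad F_X(z)=P(X\le z),$$

and similarly for $Y$. Let $\mu$ be a fixed probability measure on the continuous functions, and let $M$ have law $\mu$ and be independent of everything else. The test statistic and its proposed approximation are

$$\widehat T=\int(\widehat F_X-\widehat F_Y)^2\,d\mu,\qquad \widetilde T=\int(\bar F_X-\bar F_Y-D)^2\,d\mu,$$

where $D=E(\bar F_X-\bar F_Y)-E(\widehat F_X-\widehat F_Y)$. We take $K$ to be Borel and probability spaces to be complete, so that the suprema below are measurable.

## 3. Theoretical Properties

### 3.1. Overview

Section 3.2 states the approximation, Section 3.3 explains why its hypotheses differ from HVK's, and Section 3.4 concerns their second theorem. Assumptions are listed in Section 4 and proofs are given in Section 5.

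### 3.2. Main approximation property

Assumption A.1 is HVK's. Assumption B consists of the four amendments: no ties, a matching error moment, bounded design densities and a Riemann-integrable kernel.

**Theorem 1.** *If $X$ and $Y$ are continuous, and A.1 and B hold, then $E(\widehat T^{1/2}-\widetilde T^{1/2})^2=o(m^{-1}+n^{-1})$. In particular,*

$$\big|\widehat T^{1/2}-\widetilde T^{1/2}\big|=o_p\big(m^{-1/2}+n^{-1/2}\big).\tag{3.1}$$

Result (3.1) is exactly HVK's conclusion. It does not require the null hypothesis, a common bandwidth, or any relation among $m$, $n$ and the subsample sizes.

Assumption B costs little in the settings HVK consider. Suppose $M=\xi+M_0$, where $\xi$ is a real variable without atoms, independent of $M_0$. Then $\max(X-M)=\max(X-M_0)-\xi$ has no atoms, so ties are excluded whatever the law of $X$. This covers their cosine-series measures whenever the coefficients have a continuous distribution. For subsample sizes of order $\nu$ and bandwidths of order $\nu^{-1/q}$ with $q>2$, the moment condition asks only for finite variance.

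### 3.3. The need for amendments

HVK claim (3.1) whenever A.1 holds and $\mu$ has no atoms. The next result gives four counterexamples.

**Theorem 2.** *For each of the four conditions in B there is an example, with continuous curves, $m=n$, $r=1$ and $\mu$ free of atoms, in which A.1 and the other three conditions hold, but $m^{1/2}|\widehat T^{1/2}-\widetilde T^{1/2}|$ converges in distribution to the absolute value of a $\mathrm N(0,\frac12)$ variable.*

### 3.4. Properties of $D(z)$

To bound $D$, HVK's second theorem compares $P(\widehat X_i\le z)$ with $P(X_i+\frac12\kappa_2h^2X_i''\le z)$, where $r=1$, $\kappa_2=\int u^2K(u)\,du$ and the common bandwidth $h$ is of order $\nu^{-1/q}$, $q>3$. For $q\ge5$ the stated difference is $O(\nu^{\eta-4/q})$ for each $\eta>0$.

Let $\mathcal C_2(C)$ be the class of twice-differentiable $z$ with $\|z'\|,\|z''\|\le C$. HVK's assumptions A.2 require $X$ to have four bounded derivatives. They also include a condition, numbered (5.12) there, which implies that for $1<p\le2$ and every $C>0$,

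$$F_X(z+y)=F_X(z)+\Lambda_z(y)+O(\|y\|^p)\quad\text{uniformly in }y,z\in\mathcal C_2(C),\tag{3.2}$$

where $\Lambda_z$ is a certain linear functional.

**Theorem 3.** *Suppose that, with probability one, $X$ has two bounded derivatives. Then there is a $C>0$ for which (3.2) fails, for every $p\in(1,2]$ and every choice of linear functionals $\Lambda_z$.*

Thus A.2 is never satisfied, although HVK report a proof of their (5.12) for $p=2$. Their second theorem follows at once, but has no content. Nor can that condition simply be omitted: Section 5.3 gives an example, satisfying the rest of A.2, in which the difference is at least of order $\nu^{-2/q}$. We offer no replacement bound for $D$, and Theorem 1 needs none.

## 4. Assumptions for Section 3

### 4.1. The original conditions

Assumption A.1 comprises the following. For some $\eta>0$,

$$\max_i h_{Xi}+\max_i h_{Yi}\to0,\qquad \min_i m_i^{1-\eta}h_{Xi}\to\infty,\qquad \min_i n_i^{1-\eta}h_{Yi}\to\infty.\tag{4.1}$$

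The kernel $K$ is a symmetric probability density, bounded and with compact support. The observation times for each curve are identically distributed, and all their densities exceed a common positive constant on $\mathcal I$.

HVK write the last two parts of (4.1) as a single condition on the sum of the minima. We read it as applying to each sample, as their discussion indicates. Condition (4.1) forces the subsample sizes to diverge uniformly. It weakens as $\eta$ decreases, so we take $\eta\le\frac12$.

### 4.2. The amendments

Assumption B comprises the following, with $\eta$ as in (4.1):

$$P\{\max(X-M)=0\}=P\{\max(Y-M)=0\}=0;\tag{4.2}$$

$$E|\delta|^{1/\eta}+E|\epsilon|^{1/\eta}<\infty;\tag{4.3}$$

$$\text{the design densities have a common finite upper bound;}\tag{4.4}$$

$$K\text{ is Riemann integrable.}\tag{4.5}$$

Maxima of functions are over $\mathcal I$. When $\eta=\frac12$, condition (4.3) is already part of the model.

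## 5. Technical Arguments

### 5.1. Proof of Theorem 1

*Step 1: Reduction to uniform consistency.* Put $\Delta_i(z)=I(\widehat X_i\le z)-I(X_i\le z)$, and define $\Delta_i'$ likewise for the second sample. The quantities $\widehat T^{1/2}$ and $\widetilde T^{1/2}$ are the $L_2(\mu)$ norms of two functions whose difference is

$$\frac1m\sum_{i=1}^m(\Delta_i-E\Delta_i)-\frac1n\sum_{i=1}^n(\Delta_i'-E\Delta_i').$$

The summands are independent and centred, and $\operatorname{var}\Delta_i(z)\le P\{\Delta_i(z)\ne0\}$. By the triangle inequality and Fubini's theorem,

$$E\big(\widehat T^{1/2}-\widetilde T^{1/2}\big)^2\le\frac1m\max_iP\{\Delta_i(M)\ne0\}+\frac1n\max_iP\{\Delta_i'(M)\ne0\}.\tag{5.1}$$

Now $x\le z$ if and only if $\sup(x-z)\le0$, and replacing $X_i$ by $\widehat X_i$ moves this supremum by at most $\|\widehat X_i-X_i\|$. Hence, for each $\gamma>0$,

$$P\{\Delta_i(M)\ne0\}\le P\{|\max(X-M)|\le\gamma\}+P(\|\widehat X_i-X_i\|>\gamma).\tag{5.2}$$

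By (4.2), the first term on the right tends to zero as $\gamma\downarrow0$. The same holds for $Y$. The theorem therefore follows from Lemma 2 below, which shows that for fixed $\gamma$ the second term tends to zero uniformly in $i$.

*Step 2: A law of large numbers.* We use the inequality of Fuk and Nagaev (1971); see also Nagaev (1979). For $s\ge2$ there are constants $a,b>0$, depending only on $s$, such that for independent centred variables $Z_j$ and $x>0$,

$$P\Big(\Big|\sum Z_j\Big|\ge x\Big)\le a\,x^{-s}\sum E|Z_j|^s+2\exp\Big(-b\,x^2\Big/\sum EZ_j^2\Big).\tag{5.3}$$

When $\eta=\frac12$ only $s=2$ is needed, and Chebyshev's inequality can be used instead.

**Lemma 1.** *Let $S_1,\dots,S_\nu,\zeta_1,\dots,\zeta_\nu$ be independent. Suppose the $S_j$ have a common density on $\mathcal I$, bounded uniformly in $\nu$, and the $\zeta_j$ have a fixed law with finite moment of order $s\ge2$. Let $h\to0$ and $\nu^{1-1/s}h\to\infty$, and put $N=\nu h$. If $g$ is Riemann integrable with compact support, and*

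$$L(t)=N^{-1}\sum_j g\{(S_j-t)/h\}\,\zeta_j,$$

*then $\|L-EL\|\to0$ in probability.*

*Proof.* By treating positive and negative parts separately we may assume $\zeta_j\ge0$. Let $\rho$ be the measure placing mass $\zeta_j/N$ at each $S_j$. Its mean $\bar\rho$ has density at most $C/h$, where $C$ denotes a generic constant.

Fix $\lambda\in(0,1)$ and divide the line into cells of length $\lambda h$. For a cell $J$, the variable $N\{\rho(J)-\bar\rho(J)\}$ is a sum of independent centred terms, whose absolute moments of orders $2$ and $s$ total at most $CN$. By (5.3), for fixed $\gamma>0$,

$$P\{|\rho(J)-\bar\rho(J)|>\gamma\}=O(N^{1-s})$$

uniformly in $J$. Only $O(\nu/N)$ cells meet $\mathcal I$, and $\nu N^{-s}\to0$ by hypothesis. Thus $\max_J|\rho(J)-\bar\rho(J)|\to0$ in probability.

Bracket $g\{(\cdot-t)/h\}$ between the two step functions given by its infimum and supremum on each cell. These are bounded by $\sup|g|$ and vanish outside at most $C/\lambda$ cells. Their $\bar\rho$-integrals differ by at most $Cw(\lambda)$, where $w(\lambda)$ is the supremum of the gap between the upper and lower Darboux sums of $g$ over partitions of mesh at most $\lambda$. Since $\rho$ and $\bar\rho$ are positive measures,

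$$\|L-EL\|\le C\lambda^{-1}\max_J|\rho(J)-\bar\rho(J)|+Cw(\lambda).$$

Let $\nu\to\infty$ and then $\lambda\downarrow0$. Riemann integrability gives $w(\lambda)\to0$. ∎

*Step 3: The estimators.*

**Lemma 2.** *If $X$ is continuous, and A.1 and (4.3)–(4.5) hold, then $\max_iP(\|\widehat X_i-X_i\|>\gamma)\to0$ for each $\gamma>0$. The same is true for $Y$.*

*Proof.* Choose the index $i$ attaining the maximum and drop it from the notation. Write $\nu=m_i$, $h=h_{Xi}$, $N=\nu h$, $u_j=(S_j-t)/h$ and $v(u)=(1,u,\dots,u^{2r-1})^{\mathsf T}$. Define

$$G(t)=\frac1N\sum_jK(u_j)\,v(u_j)v(u_j)^{\mathsf T},$$

$$b(t)=\frac1N\sum_jK(u_j)\,v(u_j)\{X(S_j)-X(t)\},\qquad e(t)=\frac1N\sum_jK(u_j)\,v(u_j)\,\delta_j.$$

Least squares reproduces constants. So, when $G(t)$ is invertible, $\widehat X(t)-X(t)$ is the first component of $G(t)^{-1}\{b(t)+e(t)\}$. Lemma 1, with $s=1/\eta$ and with $\zeta_j=1$ or $\delta_j$, shows that $G-EG$ and $e$ tend to zero in probability, uniformly in $t$.

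Let $K$ vanish outside $[-R,R]$. Once $Rh\le\frac12$, one of the intervals $[t-Rh,t]$ and $[t,t+Rh]$ lies in $\mathcal I$. If $c>0$ is the lower bound for the design densities, then for each unit vector $a$,

$$a^{\mathsf T}EG(t)\,a\ge c\,\min_\pm\int_0^RK(u)\{a^{\mathsf T}v(\pm u)\}^2\,du.$$

The right side does not depend on $t$ and is continuous in $a$. It is positive, since a nonzero polynomial has finitely many roots. It is therefore bounded away from zero. Hence, with probability tending to one, $G(t)^{-1}$ exists and is bounded by a constant for all $t$.

Finally, $|b(t)|\le C\,\omega(Rh)\,G_{11}(t)$, where $\omega$ is the modulus of continuity of the curve. The law of $\omega$ is fixed, so $\omega(Rh)\to0$ in probability. By (4.4), $EG_{11}$ is bounded, so $\|G_{11}\|=O_p(1)$. Thus $b$ also tends to zero uniformly in probability. This proves the lemma, and with it Theorem 1. ∎

### 5.2. Proof of Theorem 2

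Generate both samples by the same mechanism, with $m=n$, $r=1$, common subsample size $\nu$ and common bandwidth $h$. Then $D\equiv0$. Unless stated otherwise, the errors vanish, the design is uniform, $K$ is uniform on $[-1,1]$, $h=\nu^{-1/5}$ and $\eta=\frac12$. Each curve is determined by a variable $\beta$, equal to $0$ or $1$ with probability $\frac12$. The variable $\xi$ is uniform on $[0,1]$.

In each example, one of $I(X\le z)$ and $I(\widehat X\le z)$ equals $\beta$ or $1-\beta$, and the other is constant. This holds simultaneously for all $z$ in the support of $\mu$, outside an event whose probability tends to zero as $\nu\to\infty$. Choose $\nu=\nu(m)\ge m^3$ so that, for large $m$, this probability is at most $m^{-2}$. Then, with probability at least $1-2/m$, one of $\widehat T$ and $\widetilde T$ is zero and the other is the squared difference of the two sample means of $\beta$. The central limit theorem gives the result.

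*(a) Failure of (4.2).* Take $X(t)=-\beta t^2$ and $M(t)=\xi t$, so that $X\le M$ always. If $\beta=0$ then $\widehat X\equiv0\le M$. If $\beta=1$, put $s_k=\sum_jK(S_j/h)S_j^k$. Provided at least two design points have positive weight, the Cauchy–Schwarz inequality gives, almost surely,

$$\widehat X(0)=\frac{s_1s_3-s_2^2}{s_0s_2-s_1^2}>0=M(0).\tag{5.4}$$

Thus $I(\widehat X\le M)=1-\beta$.

*(b) Failure of (4.3).* Take $X\equiv2\beta$ and $M\equiv\xi$, so that $I(X\le M)=1-\beta$. Let $\delta=Q-\frac32$, where $P(Q>x)=x^{-3}$ for $x\ge1$. This error has zero mean and finite variance. Take $h=\nu^{-3/4}$ and $\eta=\frac15$, so that $N=\nu^{1/4}$.

By Lemma 1 with $\zeta_j=1$ and $s=5$, $G(t)\to\operatorname{diag}(1,\frac13)$ in probability, uniformly on $[\frac14,\frac34]$. So, with probability tending to one, for all $t$ in this interval $\widehat X(t)$ is a weighted average of the observations within distance $h$ of $t$, each weight being at least $1/(3N)$. Since $\nu N^{-3}\to\infty$, with probability tending to one some $j$ has $S_j\in[\frac14,\frac34]$ and $Q_j>8N$. Then $\widehat X(S_j)\ge-\frac32+\frac83>1$, so $I(\widehat X\le M)=0$.

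*(c) Failure of (4.4).* Take $X(t)=\beta t^{1/4}$ and $M\equiv1+\xi$, so that $X\le M$ always. Let $h=1/m$ and $d=h^{3/2}$, and let the design be an equal mixture of the uniform laws on $[0,1]$ and $[0,d]$. If $\beta=0$ then $\widehat X\equiv0$.

Suppose $\beta=1$. Let $S,S'$ be independent design points conditioned to lie in $[0,3h/2]$, the window for $t=h/2$. Their density is at least $1/(2d)$ on $[0,d]$ and at most $1$ elsewhere. Hence $ES=O(h^{3/2})$ and $ES^2=O(h^3)$. Moreover, with $c$ denoting a generic positive constant,

$$2\operatorname{cov}(S,S^{1/4})=E\{(S-S')(S^{1/4}-S'^{1/4})\}\ge c\,d^{5/4}.$$

The regression line of $S^{1/4}$ on $S$ therefore has slope at least $c\,h^{-9/8}$. For small $h$ its value at $h/2$ is at least $c\,h^{-1/8}>3$. As $\nu\to\infty$ with $h$ fixed, $\widehat X(h/2)$ converges in probability to this value. Thus $I(\widehat X\le M)=1-\beta$.

*(d) Failure of (4.5).* Let $K$ be the uniform density on a symmetric, compact, nowhere dense set of positive measure. Finitely many nowhere dense sets cannot cover $\mathcal I$, so at some $t$ every weight vanishes. No local fit is determined there, and by our convention $\widehat X(t)=0$. With $X\equiv-3\beta$ and $M\equiv-1-\xi$, we have $I(X\le M)=\beta$ and $I(\widehat X\le M)=0$. ∎

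### 5.3. Proof of Theorem 3

Choose $\ell>0$ such that the event $A=\{\|X'\|\le\ell,\ \|X''\|\le\ell\}$ has positive probability. For $0<\varepsilon<\frac14$ put

$$z(t)=2\ell(t-\tfrac12)^2,\qquad y(t)=3\ell\varepsilon^2\cos(\pi t/\varepsilon).$$

The functions $\pm y$ and $z+a$, for all real $a$, lie in $\mathcal C_2(30\ell)$. If (3.2) held with $C=30\ell$, then adding the expansions for $y$ and $-y$ would give

$$F_X(z+a+y)+F_X(z+a-y)-2F_X(z+a)=O(\varepsilon^{2p})\tag{5.5}$$

uniformly in $a$.

Write $H(x)=\max(X-x)$, and let $\phi$ and $\Phi$ be the standard normal density and distribution function. Then $\int F_X(x+a)\phi(a)\,da=1-E\Phi\{H(x)\}$. Integrate (5.5) against $\phi$ and Taylor expand $\Phi$, using $|H(z\pm y)-H(z)|\le\|y\|$. This yields

$$E[\phi\{H(z)\}\,\Gamma]=O(\varepsilon^{2p}),\qquad\text{where }\Gamma=H(z+y)+H(z-y)-2H(z).\tag{5.6}$$

Since $H$ is convex, $\Gamma\ge0$. On $A$, the function $X-z$ has positive derivative on $[0,\frac14)$ and negative derivative on $(\frac34,1]$. It is therefore maximised at a stationary point $\tau\in[\frac14,\frac34]$. Its second derivative is bounded by $5\ell$, so at two consecutive multiples of $\varepsilon$ enclosing $\tau$ it is at least $H(z)-\frac52\ell\varepsilon^2$. At one of these points $y=3\ell\varepsilon^2$, and at the other $y=-3\ell\varepsilon^2$. Hence $H(z\pm y)\ge H(z)+\frac12\ell\varepsilon^2$, and $\Gamma\ge\ell\varepsilon^2$ on $A$.

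The expectation in (5.6) is thus at least $\ell\varepsilon^2E[\phi\{H(z)\}I(A)]$, a fixed positive multiple of $\varepsilon^2$. As $p>1$, this is a contradiction. ∎

For the example mentioned in Section 3.4, take $X(t)=Z-t^2$ with $Z$ standard normal. Use zero errors, a uniform design, $\nu=m$, $h=\nu^{-1/q}$, and any kernel allowed by A.2. All of A.2 holds except HVK's (5.12). By (5.4), $\widehat X(0)>Z$ outside an event of probability $O(e^{-c\nu h})$. Therefore

$$P(\widehat X\le0)\le\tfrac12+O(e^{-c\nu h}),\qquad\text{whereas}\qquad P\big(X+\tfrac12\kappa_2h^2X''\le0\big)=\Phi(\kappa_2h^2).$$

The difference is at least of order $h^2=\nu^{-2/q}$, which violates the stated bound for every $q\ge5$.

## References

Blum, J. R. (1955). On the convergence of empiric distribution functions. *Ann. Math. Statist.* **26**, 527-529.

Bugni, F. A. and Horowitz, J. L. (2021). Permutation tests for equality of distributions of functional data. *J. Appl. Econometrics* **36**, 861-877.

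DeHardt, J. (1971). Generalizations of the Glivenko-Cantelli theorem. *Ann. Math. Statist.* **42**, 2050-2055.

Dony, J., Einmahl, U. and Mason, D. M. (2006). Uniform in bandwidth consistency of local polynomial regression function estimators. arXiv:math/0601548.

Fuk, D. H. and Nagaev, S. V. (1971). Probability inequalities for sums of independent random variables. *Theory Probab. Appl.* **16**, 643-660.

Hall, P. and Van Keilegom, I. (2006). Two-sample tests in functional data analysis from discrete data. Online companion to Hall and Van Keilegom (2007).

Hall, P. and Van Keilegom, I. (2007). Two-sample tests in functional data analysis starting from discrete data. *Statist. Sinica* **17**, 1511-1531.

Mack, Y. P. and Silverman, B. W. (1982). Weak and strong uniform consistency of kernel regression estimates. *Z. Wahrsch. Verw. Gebiete* **61**, 405-415.

Nagaev, S. V. (1979). Large deviations of sums of independent random variables. *Ann. Probab.* **7**, 745-789.

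van der Vaart, A. W. and Wellner, J. A. (2007). Empirical processes indexed by estimated functions. *IMS Lecture Notes Monogr. Ser.* **55**, 234-252.

Wynne, G. and Duncan, A. B. (2022). A kernel two-sample test for functional data. *J. Mach. Learn. Res.* **23**(73), 1-51.

Zhu, C. and Wang, J.-L. (2022). Testing homogeneity: The trouble with sparse functional data. arXiv:2207.00941.
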